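# Sharing Key–Value Caches Across Layers Provably Weakens Decoder-only Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A growing number of language models save memory by letting many attention layers read the same key–value (KV) cache. Existing lower bounds for multi-layer transformers count layers, and do not say what this sharing costs. We show that each additional cache adds expressive power. For every $G$, we give an arithmetic task on $n$ tokens that an ordinary $(G+1)$-layer decoder solves with one head and logarithmic precision. A decoder with only $G$ caches does essentially no better than guessing unless the product of its depth, width and precision is $\Omega(n^{1/G}/G)$. The bound is unconditional, allows arbitrary feed-forward maps, and extends to recurrent layers and chain of thought. For a nested sum on a binary tree we determine the whole trade-off: with $G$ caches and $r$ steps of chain of thought, the required size is $(n/(r+1))^{1/G}$ up to polylogarithmic factors. In particular, ordinary decoders of polylogarithmic width need $\Omega(\log n/\log\log n)$ layers for this task.

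## 1 Introduction

An ordinary decoder-only transformer stores keys and values for every token at every layer. On long prompts these caches dominate its memory use. Cross-layer attention [5] and MLKV [21] therefore share one cache within each group of layers. YOCO [15] keeps a single global cache, and looped models can reuse the caches of their first pass [3]. In all of these designs the queries keep evolving with depth while the keys and values stay fixed.

Such models often match ordinary transformers on benchmarks. This raises a basic question: can a missing cache be replaced by more layers, wider layers or a longer chain of thought, and at what price? We answer it for every number of caches. Our contributions are as follows.

- We introduce nested sums, a family of arithmetic tasks on trees (Section 3).
- We prove an unconditional average-case lower bound for decoders with $G$ caches. It applies even when polynomially many layers read each cache (Section 4).
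- We show that $G+1$ ordinary layers solve the same tasks (Section 5). The number of caches therefore defines a strict hierarchy. Removing one cache can cost a polynomial increase in size, or a chain of thought almost as long as the prompt (Theorem 6.1).
- We determine, up to polylogarithmic factors, the trade-off among caches, size and chain of thought for one fixed task (Theorem 6.2).

The difficulty is that a token may query a shared cache adaptively many times. Arguments that lose a factor at each layer then give nothing, and pointer-following tasks become easy. Our induction loses a factor only once per cache. It shows that one block of the prompt, together with the caches of the next block, still defines a hard two-party communication problem. One application of the Cauchy–Schwarz inequality carries this property forward by one block and one cache.

## 2 Prior work

Cross-layer sharing has mainly been studied by experiment [5, 15, 21], and recent variants include [16, 19]. These methods pass keys and values from lower layers to higher ones, which is the setting of this paper. The layer-condensed cache of Wu and Tu [18] passes them from the top layer downward. We show that the two directions differ sharply in power (Proposition 5.2).

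Sanford, Hsu and Telgarsky [13] and Peng, Narayanan and Papadimitriou [12] proved lower bounds for one attention layer by communication complexity. Their method also applies to a single cache of raw token embeddings. For several layers, Merrill and Sabharwal [10] and Sanford, Hsu and Telgarsky [14] obtain limitations under complexity conjectures. Amiri et al. [1] prove lower bounds on the length of a chain of thought for hard attention.

The closest work is that of Chen, Peng and Wu [6], who gave the first unconditional lower bound for multi-layer decoders. They show that $L$ layers with $H$ heads, head dimension $d$ and precision $p$ need $Hdp>n^{2^{-4L}}$ for sequential function composition, whereas $L+1$ layers solve it with polylogarithmic width. Ye et al. [20] extend this to hybrids of full and linear attention. That task cannot detect sharing, because the last token can follow the pointers in one cache using $O(L)$ layers. We take two ideas from [6]: cutting the prompt into blocks of rapidly decreasing length, and exploiting the fact that earlier positions retain nothing about later queries. For ordinary decoders, our results raise the exponent from $2^{-4L}$ to $1/L$, on a different task. We know of no earlier hierarchy in the number of caches.

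Our tools come from communication complexity. The base case is the inner-product bound of Chor and Goldreich [7]. Repeated use of Cauchy–Schwarz to bound discrepancy goes back to Babai, Nisan and Szegedy [2], and a bound of similar shape for pointer jumping on trees is due to Viola and Wigderson [17]. We measure protocols by a product norm, as in [9], and use the familiar fact that comparisons are cheap [11].

## 3 Problem setup

Fix a prime $q$, fan-ins $F_1,\dots,F_G\ge2$ and an integer $T\ge1$. Consider a forest of $T$ identical trees with levels $0,1,\dots,G+1$. The leaves form level $0$ and the roots form level $G+1$. A node at level $1$ has one child. For $1\le j\le G$, a node at level $j+1$ has $F_j$ children. The levels therefore have sizes

$$n_j=TF_jF_{j+1}\cdots F_G\quad(1\le j\le G),\qquad n_0=n_1 .$$

Each non-root node $v$ has a weight $x_v\in\mathbb F_q$, and the roots have weight $1$. The value of a leaf is $y_v=x_v$. The value of any other node is

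$$y_v=x_vz_v,\qquad z_v=\sum_{v'\text{ child of }v}y_{v'}\pmod q. \tag{3.1}$$

Let $X_j\in\mathbb F_q^{n_j}$ list the weights at level $j$. The prompt consists of the blocks $X_0,X_1,\dots,X_G$, with one token per weight, followed by a query token $I\in\{1,\dots,T\}$. The answer is the value of the $I$-th root. We call this the *nested sum* task $\mathrm{NS}_q(F_1,\dots,F_G;T)$. Its length $n$ satisfies

$$n_1\le n\le 3n_1. \tag{3.2}$$

For example, when $G=2$ and $T=1$, the prompt lists numbers $a_{ik}$, then $b_{ik}$, then $c_i$, and the answer is $\sum_ic_i\sum_kb_{ik}a_{ik}$. As in a straight-line program, every quantity appears after those on which it depends.

A model *solves* a task if it is correct with probability at least $2/3$ on every prompt. A *random prompt* has independent uniform weights and an independent uniform query.

## 4 Shared caches and their failure on nested sums

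We define a broad class of decoders, so that the lower bound does not depend on architectural details.

**Decoders with $G$ caches.** A decoder has $L$ layers and source layers $0\le\ell_1\le\dots\le\ell_G\le L$. Write $h_i^\ell$ for the hidden state of position $i$ after layer $\ell$. The embedding $h_i^0$ is any function of the token. *Cache $g$* is the sequence $(h_k^{\ell_g})_k$. Repeated source layers are allowed, so the class includes decoders with fewer caches. All maps may depend on the layer and on the positions involved. Each layer has one of two types.

An *attention layer* $\ell$ reads the caches below it, $c_k=(h_k^{\ell_g}:\ell_g<\ell)$. Each of its $H_\ell$ heads outputs

$$\mathrm{rd}\left(\frac{\sum_{k\le i}\exp\big(\phi(h_i^{\ell-1},c_k)\big)\,\psi(h_i^{\ell-1},c_k)}{\sum_{k\le i}\exp\big(\phi(h_i^{\ell-1},c_k)\big)}\right)\in\mathbb R^{d_\ell}. \tag{4.1}$$

The score $\phi$ and the value $\psi$ are arbitrary and specific to the head. To allow masks, $\phi$ may equal $-\infty$ when $k<i$. The rounding map $\mathrm{rd}$ acts coordinatewise, is nondecreasing, and takes at most $2^p$ values. The new state $h_i^\ell$ is any function of $h_i^{\ell-1}$ and the head outputs.

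A *recurrent layer* $\ell$ carries a state $\sigma_i^\ell$ of $B_\ell$ bits, with a fixed initial value. It computes $(\sigma_i^\ell,h_i^\ell)$ as any function of $(\sigma_{i-1}^\ell,h_i^{\ell-1})$. This covers state-space layers, linear attention and sliding-window attention at finite precision. Recurrent layers do not count as caches. A decoder is *regular* if no recurrent layer lies above $\ell_G$.

**Size and chain of thought.** The decoder has *size at most $s$*, for an integer $s\ge p$, if

$$\sum_{\text{attention layers}}H_\ell d_\ell\,p+\sum_{\text{recurrent layers}}B_\ell\le s.$$

We assume $p\ge\log_2(2nq)$. A model of lower precision is simply charged for this many bits. The dimension and precision of the hidden states and caches are unrestricted.

With *$r$ steps of chain of thought*, the decoder appends $r$ tokens to the prompt. Each is any function of the top state at the preceding position. The answer is any function of the top state at the last position. The decoder may use randomness that is independent of the prompt.

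An ordinary $L$-layer decoder is regular, with $G=L$ and $s=LHdp$. Cross-layer attention is regular, with one cache per group of layers. YOCO is regular with $G=1$. For a looped decoder that reuses the caches of its first pass, $G$ does not grow with the number of loops.

Throughout, set

$$\kappa=\begin{cases}3G,&q\ge6G,\\ 2\cdot4^G,&q<6G.\end{cases}$$

**Theorem 4.1 ($G$ caches fail).** *Consider a decoder with $G$ caches, size at most $s$ and $r$ steps of chain of thought. Suppose that*

$$F_1,\dots,F_{G-1}\ge36\kappa Ts,\qquad F_G\ge36\kappa Ts(r+1). \tag{4.2}$$

*On a random prompt of $\mathrm{NS}_q(F_1,\dots,F_G;T)$, the following hold.*

1. *If $T=1$ and the decoder is regular, it is correct with probability at most $1/q+2^{-F_G/(6\kappa)}$.*
2. *For any $T$ and any placement of recurrent layers, it is correct with probability at most $1/q+\sqrt{s/T}$.*

*Both bounds remain valid if, for each $1\le j\le G$, up to $n_j$ fixed filler tokens are inserted after $X_j$.*

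The proof is in Appendix B. The bounds also apply to nested sums over the integers with weights in $\{0,\dots,q-1\}$, since the integer answer determines its residue.

**Why one cache buys one level.** A level-$j$ token can learn its value by reading cache $j$, but it can make that value available to attention only in cache $j+1$. Until then, block $j+1$ must combine the weights $X_j$ with the sums of level $j-1$ by itself. This is a long inner product, and block $j+1$ is too short to receive the bits it requires. What needs proof is that the earlier caches of block $j$ hold nothing that shortens this computation. Proposition B.1 establishes this.

## 5 A model with one more cache

One further cache makes the task easy for a conventional architecture.

**Proposition 5.1 ($G+1$ caches succeed).** *An ordinary decoder with $G+1$ identical layers computes $\mathrm{NS}_q(F_1,\dots,F_G;T)$ exactly, without chain of thought. Each layer has one dot-product softmax head with two-dimensional keys and scalar values. The precision is $O(\log(nq))$ and the size is $O(G\log(nq))$.*

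In each layer, every node attends to its children and applies (3.1). The feed-forward map only does arithmetic on $O(\log(nq))$-bit numbers. This model stores $O(G\log(nq))$ bits per token, while the models in Theorem 4.1 may store arbitrarily many. The separation is thus caused by the number of caches, regardless of their total memory.

The direction in which information flows also matters.

**Proposition 5.2 (Changing the direction).** *Each of the following computes the same task exactly, with size $O(G\log(nq))$.*

1. *A two-layer transformer, if attention is bidirectional or if the list of weights is given twice before the query.*
2. *A one-layer decoder with top-down sharing, in which the keys and values of earlier positions are computed from their final states.*

Both propositions are proved in Appendix C.

## 6 Main results

Combining the last two sections gives the hierarchy.

**Theorem 6.1 (Cache hierarchy).** *Let $G\ge1$. Each task below is computed exactly by an ordinary $(G+1)$-layer decoder of size $O(G\log(nq))$. Suppose that it is solved by a decoder with $G$ caches, size at most $s$ and $r$ steps of chain of thought.*

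1. *For $\mathrm{NS}_q(F,\dots,F;1)$ and a regular decoder,*
$$s(r+1)\ge\frac{n^{1/G}}{108\kappa}.$$
2. *For $\mathrm{NS}_q(T^2,\dots,T^2;T)$ with $T\ge2$ and any decoder,*
$$s(r+1)\ge\frac{n^{1/(2G+1)}}{108\kappa}.$$
3. *For $\mathrm{NS}_q(36\kappa s,\dots,36\kappa s,F;1)$ and a regular decoder,*
$$r+1\ge\frac{n}{3(36\kappa s)^G}.$$

Take $G$ constant. By part 1, a decoder of polylogarithmic width with $G$ caches and no chain of thought needs $n^{1/G}/\mathrm{polylog}(n)$ layers to match $G+1$ ordinary ones. By part 3, a decoder of polylogarithmic size needs $n/\mathrm{polylog}(n)$ steps of chain of thought. Both conclusions hold already for $q=2$.

The tasks above depend on $G$. Our second result uses one task for all $G$. Let $\mathrm{Bin}_{q,D}=\mathrm{NS}_q(2,\dots,2;1)$, with $D$ fan-ins equal to $2$. Its length is $n=3\cdot2^D-1$.

**Theorem 6.2 (Optimal trade-off).** *Let $1\le G\le D$ and $0\le r<2^D$, and put*

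$$M=\left(\frac{2^D}{r+1}\right)^{1/G}.$$

*Let $s^*$ be the least size of a regular decoder with $G$ caches and $r$ steps of chain of thought that solves $\mathrm{Bin}_{q,D}$. Then, for an absolute constant $C$,*

$$\frac{M}{72\kappa}\le s^*\le C\,(GM+D)\log(nq).$$

*In particular, if $6D\le q\le12D$, then $s^*$ equals $(n/(r+1))^{1/G}$ up to a factor $O(\log^2n)$.*

Both theorems are proved in Appendix D.

**The role of depth.** The upper bound uses $G$ layers with many heads. Its heads can instead be placed in consecutive one-head layers that read the same cache, at no change in size. On this task, depth and width are therefore interchangeable once $G$ is fixed, and $G$ determines the exponent.

**Ordinary decoders.** Taking $G=L$, $r=0$ and $q\ge6L$ in Theorem 6.1(1) gives

$$Hdp\ge\frac{n^{1/L}}{324L^2}.$$

Now take $6D\le q\le12D$ in Theorem 6.2. A decoder with $Hdp=\mathrm{polylog}(n)$ needs $L=\Omega(\log n/\log\log n)$ layers, even with $n^{0.99}$ steps of chain of thought. The upper bound with $G=\lceil D/\log_2D\rceil$ attains this order at size $O(\log^3n)$. By Proposition 5.2, two bidirectional layers suffice for the same task.

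## 7 Discussion

We have shown that decoders form a strict hierarchy in their number of KV caches, and we have found the price of each cache on nested sums. Sharing a cache preserves repeated lookup. It limits how many times all tokens can compute new results and expose them to later tokens.

These results concern expressivity and do not predict perplexity on natural text. They rely on causal masking and on the order of the prompt, as Proposition 5.2 shows. They also need the rounding in (4.1), since one exact real number could encode the whole prompt. The exponent $1/G$ is optimal for the binary nested sum. We do not know whether another task solved by $G+1$ small layers forces an exponent independent of $G$.

## A Notation and basic lemmas

### A.1 Notation and conventions

In Appendices A and B the prompt is random. By fixing the decoder's coins, we may assume that it is deterministic. Write $\chi(t)=\exp(2\pi\sqrt{-1}\,t/q)$. For vectors over $\mathbb F_q$, let $w\circ x$ be the coordinatewise product and $|w|$ the number of nonzero coordinates.

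Put $X_{<j}=(X_0,\dots,X_{j-1})$. Let $Y_j$ and $Z_j$ list the quantities $y_v$ and $z_v$ at level $j$. Then $Y_j=X_j\circ Z_j$, the vector $Z_j$ is a function of $X_{<j}$, and $Z_1=X_0$.

For $1\le j\le G$, *block $j$* includes the fillers after $X_j$, so it has at most $2n_j$ positions. The length $n$ counts fillers. *Block $G+1$* consists of the query and the $r$ generated positions. Set $\ell_{G+1}=L$. This is notation only and does not add a cache. We use three objects.

- For $1\le j\le G$, the *view* $V_j$ consists of $X_j$ and all hidden and recurrent states of block $j$ in layers $0,\dots,\ell_j$. It determines caches $1,\dots,j$ on block $j$.
- For $1\le j\le G+1$, the variable $U_j$ lists the recurrent states entering block $j$ in layers up to $\ell_j$. By causality it is a function of $X_{<j}$. It takes at most $2^s$ values.
- Let $x$ be a possible input to block $j$ (a query index if $j=G+1$), and let $u$ be a possible value of $U_j$. Run block $j$ through layer $\ell_j$ with input $x$ and incoming recurrent states $u$, with attention reading the true caches of earlier blocks. Let $W_j(x,u)$ consist of $x$ and the resulting states.

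For fixed $x$ and $u$, the variable $W_j(x,u)$ is a function of $X_{<j}$. Moreover,

$$V_j=W_j(X_j,U_j)\qquad(1\le j\le G). \tag{A.1}$$

No layer up to $\ell_1$ reads a cache, so $W_1(x,u)$ is a constant.

### A.2 A product norm

For $1\le j\le G$, call a random variable *$j$-simple* if it has the form $a(X_{<j})\,b(V_j)$, where $a$ and $b$ are complex-valued with modulus at most $1$. Define

$$\|f\|_j=\inf\Big\{\sum_k|\lambda_k|:\ f=\sum_k\lambda_kg_k\text{ is a finite sum with each }g_k\ j\text{-simple}\Big\}.$$

This norm is invariant under conjugation. Products of simple variables are simple, so $\|ff'\|_j\le\|f\|_j\|f'\|_j$.

**Lemma A.1 (Comparisons).** *For real functions $\alpha$ and $\beta$, the indicators of $\alpha(X_{<j})+\beta(V_j)<0$ and of $\alpha(X_{<j})+\beta(V_j)\le0$ have norm at most $nq$.*

*Proof.* First consider an equality $\alpha'(X_{<j})=\beta'(V_j)$ between functions with values in a finite set. Its indicator is the average of $\epsilon(\alpha')\epsilon(\beta')$ over all maps $\epsilon$ from that set to $\{\pm1\}$. It therefore has norm at most $1$.

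Sort the $N\le q^n$ possible values of $X_{<j}$ by $\alpha$, and let $i\in\{0,\dots,N-1\}$ be the rank of $X_{<j}$. For each value of $V_j$, the comparison holds on an initial segment of this order. It is thus equivalent to $i<k$, for some $k=k(V_j)\in\{0,\dots,N\}$.

Write $i$ and $k$ with $\lceil\log_2(N+1)\rceil\le nq$ binary digits. The event $i<k$ is a disjoint union, over $l$, of the following events: the first $l-1$ digits agree, digit $l$ of $i$ is $0$, and digit $l$ of $k$ is $1$. The indicator of each is an equality indicator times a simple variable, and so has norm at most $1$. ∎

### A.3 The cost of reading the caches

**Lemma A.2 (Adaptive reads).** *Let $1\le j\le G$, and suppose that block $j+1$ has $t$ positions. For all fixed $x,u$ and every function $b$ with $|b|\le1$,*

$$\big\|b\big(W_{j+1}(x,u)\big)\big\|_j\le2^{2st}.$$

*Proof.* List the rounded attention coordinates in the run defining $W_{j+1}(x,u)$, ordered by position and then by layer. There are $N\le st/p$ of them. Since $x$ and $u$ are fixed, their values $o=(o_1,\dots,o_N)$ determine all states of the run, including any generated tokens. Denote the result by $W[o]$.

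Fix a candidate list $o$. Let $E_m(o)$ indicate that coordinate $m$ equals $o_m$ when it is computed with $o_1,\dots,o_{m-1}$ in place of the earlier coordinates. By induction on $m$, the true list equals $o$ exactly when all $E_m(o)$ equal $1$. Hence

$$b\big(W_{j+1}(x,u)\big)=\sum_ob(W[o])\prod_{m=1}^NE_m(o). \tag{A.2}$$

Consider the computation defining $E_m(o)$. The querying state is a constant, as are the cache entries that it reads inside block $j+1$. Its layer is at most $\ell_{j+1}$, so it reads only caches among $1,\dots,j$. Split both sums in (4.1) into blocks $0,\dots,j-1$, block $j$, and block $j+1$. The coordinate before rounding is then

$$\rho=\frac{A_1(X_{<j})+A_2(V_j)+A_3}{S_1(X_{<j})+S_2(V_j)+S_3},$$

where $A_3,S_3$ are constants and the denominator is positive.

We have $E_m(o)=\mathbf 1[\mathrm{rd}(\rho)\le o_m]-\mathbf 1[\mathrm{rd}(\rho)<o_m]$. Since $\mathrm{rd}$ is nondecreasing, each term is constant or is the indicator of $\rho<\theta$ or $\rho\le\theta$, for some real $\theta$. Clearing the denominator gives a comparison as in Lemma A.1. Therefore $\|E_m(o)\|_j\le2nq\le2^p$.

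The sum (A.2) has at most $2^{pN}$ terms, each of norm at most $2^{pN}$. Its norm is at most $2^{2pN}\le2^{2st}$. ∎

## B Proof of Theorem 4.1

### B.1 A collision estimate

Set $(\eta,\tau)=(1/G,1/G)$ if $q\ge6G$, and $(\eta,\tau)=(3/4,1/6)$ otherwise. With the convention $0^0=1$, both choices satisfy

$$\tau(1-\eta)^{G-1}\ge1/\kappa. \tag{B.1}$$

Let $x,x'$ be independent uniform vectors. For every fixed $w$,

$$\mathbb P\big(|w\circ(x-x')|<(1-\eta)|w|\big)\le2^{-\tau|w|}. \tag{B.2}$$

Indeed, the number of coordinates in the support of $w$ on which $x$ and $x'$ agree is binomial with parameters $|w|$ and $1/q$. If $q\ge6G$, the Chernoff bound [4] shows that it exceeds $|w|/G$ with probability at most $(eG/q)^{|w|/G}\le2^{-|w|/G}$. For any $q\ge2$, Hoeffding's inequality [8] shows that it exceeds $3|w|/4$ with probability at most $e^{-|w|/8}\le2^{-|w|/6}$.

### B.2 Induction over the caches

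Define $m_j=F_j\cdots F_G/\kappa=n_j/(\kappa T)$.

**Proposition B.1 (Correlation bound).** *Assume (4.2). Let $1\le j\le G$, and let $w\in\mathbb F_q^{n_j}$ satisfy*

$$|w|\ge(1-\eta)^{G-j}F_j\cdots F_G. \tag{B.3}$$

*Then every function $f$ of $(X_{<j},V_j)$ satisfies*

$$\big|\mathbb E\big[f\,\chi(\langle w,Y_j\rangle)\big]\big|\le2^{-m_j/4}\,\|f\|_j .$$

*The decoder need not be regular.*

*Proof.* We use induction on $j$. By linearity it suffices to bound the expectation by $2^{-m_j/4}$ for a simple variable $f=a(X_{<j})b(V_j)$. Note that (B.1) and (B.3) give $\tau|w|\ge m_j$.

For each possible value $u$ of $U_j$, define the following function of $X_{<j}$, where $x$ is uniform in $\mathbb F_q^{n_j}$:

$$g_u=\mathbb E_x\Big[b\big(W_j(x,u)\big)\,\chi(\langle w\circ x,Z_j\rangle)\Big].$$

The block $X_j$ is independent of $X_{<j}$, while $U_j$ and $Z_j$ are functions of $X_{<j}$. By (A.1), the expectation to be bounded equals $\mathbb E[a\,g_{U_j}]$. Cauchy–Schwarz gives

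$$\big|\mathbb E[a\,g_{U_j}]\big|^2\le\mathbb E|g_{U_j}|^2\le\sum_u\mathbb E|g_u|^2. \tag{B.4}$$

Expanding the square with an independent copy $x'$ yields $\mathbb E|g_u|^2=\mathbb E_{x,x'}\Gamma(x,x')$, where

$$\Gamma(x,x')=\mathbb E_{X_{<j}}\Big[b\big(W_j(x,u)\big)\,\overline{b\big(W_j(x',u)\big)}\;\chi\big(\langle w\circ(x-x'),Z_j\rangle\big)\Big].$$

Always $|\Gamma|\le1$. We claim that

$$\mathbb E|g_u|^2\le2\cdot2^{-m_j}. \tag{B.5}$$

*The case $j=1$.* The two factors involving $b$ are constants, and $Z_1=X_0$ is uniform. Thus $\Gamma(x,x')=0$ unless $w\circ(x-x')=0$. That event has probability $q^{-|w|}\le2^{-m_1}$, which proves (B.5).

*The case $j\ge2$.* Define $w'\in\mathbb F_q^{n_{j-1}}$ by giving each node at level $j-1$ the coordinate of $w\circ(x-x')$ at its parent. By (3.1),

$$\langle w\circ(x-x'),Z_j\rangle=\langle w',Y_{j-1}\rangle,\qquad|w'|=F_{j-1}\,|w\circ(x-x')|.$$

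By (B.2), the vector $w'$ satisfies (B.3) at level $j-1$, except with probability at most $2^{-m_j}$ over $(x,x')$. Fix a pair for which it does.

Block $j$ has at most $2n_j$ positions. Lemma A.2 and submultiplicativity therefore give

$$\Big\|b\big(W_j(x,u)\big)\,\overline{b\big(W_j(x',u)\big)}\Big\|_{j-1}\le2^{8sn_j}.$$

Also, (4.2) gives $m_{j-1}=F_{j-1}m_j\ge36sn_j$. By the induction hypothesis,

$$|\Gamma(x,x')|\le2^{8sn_j-m_{j-1}/4}\le2^{-sn_j}\le2^{-m_j}.$$

Adding the contribution of the exceptional pairs proves (B.5).

Finally, (B.4) has at most $2^s$ terms, and $m_j\ge F_G/\kappa\ge36s$. Its right-hand side is thus at most $2^{s+1-m_j}\le2^{-m_j/2}$. Taking square roots completes the induction. ∎

### B.3 From correlation to accuracy

Let $\hat y_{i,u}\in\mathbb F_q$ be the answer produced by the run $W_{G+1}(i,u)$. The decoder's actual answer is $\hat y=\hat y_{I,U_{G+1}}$. Lemma A.2 with $j=G$ gives

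$$\|\chi(t\,\hat y_{i,u})\|_G\le2^{2s(r+1)}\qquad(t\in\mathbb F_q). \tag{B.6}$$

Write $y^{(i)}$ for the value of root $i$.

*Proof of part 1.* Since the decoder is regular, $U_{G+1}$ is a function of $V_G$. Each indicator $\mathbf 1[U_{G+1}=u]$ is therefore $G$-simple. Summing over $u$ and using (B.6),

$$\|\chi(-t\hat y)\|_G\le2^{s+2s(r+1)}\le2^{F_G/(12\kappa)}.$$

For $t\ne0$, we have $ty^{(1)}=\langle w,Y_G\rangle$ with $w=(t,\dots,t)$ and $|w|=F_G$. Fourier inversion and Proposition B.1 give

$$\mathbb P\big(\hat y=y^{(1)}\big)=\frac1q\sum_{t\in\mathbb F_q}\mathbb E\,\chi\big(t(y^{(1)}-\hat y)\big)\le\frac1q+2^{F_G/(12\kappa)-F_G/(4\kappa)}=\frac1q+2^{-F_G/(6\kappa)}.$$

This proves part 1. ∎

*Proof of part 2.* Fix $u$ and let $\xi_u=(y^{(i)}-\hat y_{i,u})_{i\le T}$ be the vector of errors. Take a nonzero $t\in\mathbb F_q^T$. Then $\sum_it_iy^{(i)}=\langle w,Y_G\rangle$ for a vector $w$ with $|w|\ge F_G$. By (B.6), Proposition B.1 and (4.2),

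$$\big|\mathbb E\,\chi(\langle t,\xi_u\rangle)\big|\le2^{2Ts(r+1)-F_G/(4\kappa)}\le2^{-Ts}\le q^{-T}.$$

The last step uses $s\ge p\ge\log_2q$. By Fourier inversion, every value of $\xi_u$ has probability at most $2q^{-T}$.

Let $\Delta_u$ be the number of zero coordinates of $\xi_u$ minus $T/q$. Comparing with a uniform vector and applying Hoeffding's lemma gives $\mathbb E\,e^{\lambda\Delta_u}\le2e^{\lambda^2T/8}$ for all $\lambda>0$. By Jensen's inequality,

$$\lambda\,\mathbb E\max_u\Delta_u\le\ln\sum_u\mathbb E\,e^{\lambda\Delta_u}\le(s+1)\ln2+\frac{\lambda^2T}{8}.$$

Optimizing over $\lambda$ yields $\mathbb E\max_u\Delta_u\le\sqrt{T(s+1)(\ln2)/2}\le\sqrt{Ts}$.

The query $I$ is independent of the weights, and $U_{G+1}$ is a function of the weights. Hence

$$\mathbb P\big(\hat y=y^{(I)}\big)=\frac1q+\frac{\mathbb E\,\Delta_{U_{G+1}}}{T}\le\frac1q+\sqrt{\frac sT}.$$

This proves part 2. ∎

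## C Proofs of Propositions 5.1 and 5.2

### C.1 Summation and copying

Represent field elements by $0,\dots,q-1$. Let $\mathrm{rd}$ round to the nearest multiple of $1/(4n)$ in $[0,q]$, so that $p=\lceil\log_2(4nq+1)\rceil$.

**Lemma C.1 (Exact summation).** *Suppose each position $k$ stores an integer label $a_k$, its square, and a field element $y_k$. Suppose position $i$ knows a label $a$ and the number $m\ge1$ of visible positions with that label. Then one dot-product head lets it compute the sum of their $y_k$ exactly.*

*Proof.* Use the query $\beta(2a,-1)$, keys $(a_k,a_k^2)$ and values $y_k$, where $\beta=\lceil\ln(8n^2q)\rceil$. The score equals $\beta(a^2-(a-a_k)^2)$. Matching positions have the same score, and every other score is smaller by at least $\beta$.

The non-matching positions thus have total attention weight at most $ne^{-\beta}\le1/(8nq)$. Before rounding, the output is within $1/(8n)$ of the mean of the matching values. After rounding, it is within $1/(4n)$. Multiplying by $m\le n$ and taking the nearest integer recovers the sum. ∎

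With positions as labels and $m=1$, the same head copies a field element from any chosen visible position.

### C.2 The constructions

*Proof of Proposition 5.1.* Give the nodes distinct names in $\{1,\dots,2n\}$. The embedding of a node stores its name, its number of children, its weight and a register $y$, initially equal to the weight. Its label is the name of its parent. The query token represents root $I$, with weight $1$ and label $0$.

In each layer, every non-leaf token sums the registers of its children by Lemma C.1, multiplies by its weight modulo $q$, and stores the result. Its children precede it in the prompt. Leaves keep their registers. By induction, after $t$ layers all tokens at levels at most $t$ hold their correct values. After $G+1$ layers, the query holds the answer. ∎

*Proof of Proposition 5.2.* By (3.1), the value of a root is the sum, over its leaves, of the product of the weights on the path from the leaf.

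For part 1, the first layer uses $G$ heads to copy to each leaf the weights of its $G$ non-root ancestors. These are visible under bidirectional attention. If the weights are given twice, they are visible to the leaves of the second copy, and we use only those leaves. Each such leaf stores its path product and takes the name of its root as its label. All other positions take label $0$. In the second layer, the query applies Lemma C.1.

For part 2, use one layer from the proof of Proposition 5.1, with keys and values taken from the final states of earlier positions. By induction on position, each token reads the correct values of its children and so computes its own. ∎

## D Proofs of Theorems 6.1 and 6.2

### D.1 The hierarchy

*Proof of Theorem 6.1.* The upper bounds are Proposition 5.1. Under (4.2), the bound in Theorem 4.1(1) is at most $1/2+2^{-6}<2/3$. A regular decoder that solves a task with $T=1$ must therefore violate (4.2).

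In part 1, this gives $s(r+1)>F/(36\kappa)$. By (3.2), $F\ge(n/3)^{1/G}\ge n^{1/G}/3$.

In part 3, it gives $F<36\kappa s(r+1)$. By (3.2), $n\le3(36\kappa s)^{G-1}F<3(36\kappa s)^G(r+1)$.

For part 2, suppose that $s(r+1)\le T/(36\kappa)$. Then (4.2) holds, and $s/T\le1/108$ because $\kappa\ge3$. Theorem 4.1(2) bounds the accuracy by $1/2+1/\sqrt{108}<2/3$, a contradiction. Hence $s(r+1)>T/(36\kappa)$. The claim follows from $n\le3T^{2G+1}$. ∎

### D.2 The trade-off

*Proof of Theorem 6.2.* In the binary task, level $l$ has $2^{D+1-l}$ nodes for $1\le l\le D+1$.

**Lower bound.** Suppose that a regular decoder of size $s\le M/(72\kappa)$ solves the task. Choose an integer $a$ with $36\kappa s\le2^a<72\kappa s$, and set

$$F_1=\dots=F_{G-1}=2^a,\qquad F_G=2^{D-(G-1)a}.$$

Since $2^a\le M$,

$$F_G\ge\frac{2^D}{M^{G-1}}=M(r+1)\ge36\kappa s(r+1).$$

In particular, $1+(G-1)a\le D$. Draw the weights uniformly on level $0$ and on the levels $1+(j-1)a$, for $j=1,\dots,G$. Set all other weights to $1$.

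The answer is now that of $\mathrm{NS}_q(F_1,\dots,F_G;1)$ on the random levels. From level $1$ on, the level sizes halve, so fewer than $n_j$ fixed tokens follow the $j$-th of these blocks. Theorem 4.1(1) applies with these tokens as fillers. It gives accuracy below $2/3$, a contradiction.

**Upper bound.** Put $c=\lfloor\log_2(r+1)\rfloor\le D$ and $a=\lceil(D+1-c)/G\rceil$. Since $2^c>(r+1)/2$, we have $2^a\le8M$. We use an ordinary decoder with $G$ layers, and initialize the registers as in Proposition 5.1.

In each of the first $G-1$ layers, every non-leaf node copies the weights and registers of all its descendants at most $a$ levels below it. This takes fewer than $2^{a+2}$ heads. It then evaluates (3.1) upward from the registers of the deepest copied nodes, and stores the result. By induction, after $g$ layers the registers are correct on all levels at most $ga$.

Level $D+1-c$ has $2^c$ nodes. Assign them, one each, to the query position and the first $2^c-1$ generated positions. In layer $G$, each of these positions evaluates its assigned node by the same procedure. The result is correct because $D+1-c\le Ga$. With at most $D$ more heads, the position copies the weights of that node's non-root ancestors and multiplies its value by them.

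The answer is the sum of these $2^c$ products. Each position adds its product to a running total, which is passed on as the next generated token. Any remaining positions pass the total on unchanged. The decoder uses $O(GM+D)$ scalar heads in all, each with precision $O(\log(nq))$.

Finally, if $6D\le q\le12D$, then $\kappa=3G=O(\log n)$ and $\log(nq)=O(\log n)$. Since $M\ge1$ and $2^D\le n\le3\cdot2^D$, the last assertion follows. ∎
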